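# Information based complexity of optimizing sparse functions with mixed smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact function values a randomized algorithm needs to compute, within $\varepsilon$, the minimum of a $d$-variate function that depends on $s$ unknown variables and has bounded mixed derivatives up to order two in each. Han and Yuan obtained the bound $O(\varepsilon^{-1/2}|\log\varepsilon|^{3(s-1)/2})$ from sparse grids. For fixed $s\ge3$ and any fixed failure probability, we show that the exponent of the logarithm can be lowered to $s-3/4$ and no further. Our upper and lower bounds agree up to a power of $\log|\log\varepsilon|$, uniformly in $d\ge s$. The lower bound covers all adaptive algorithms and is proved by encoding set disjointness in the minimum of a smooth function.

*Keywords:* Global optimization; Information based complexity; Mixed smoothness; Randomized algorithms; Sparsity

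## 1. Introduction

A function of many variables becomes manageable when only a few of them matter, even if we are not told which [7]. Han and Yuan [8] showed that, with randomization, the cost of optimizing such a function need not depend on the ambient dimension at all. For Hölder classes they determined its order, which still grows exponentially with the number $s$ of relevant variables. As a remedy they turned to mixed smoothness, where sparse grids [5] confine $s$ to the exponent of a logarithm. They gave no lower bound in this case, so the correct exponent was left undetermined. We determine it for $s\ge3$.

Let $\mathcal W_s$ be the set of functions $g$ on $[0,1]^s$ whose derivatives $D^{(l)}g$, $l\in\{0,1,2\}^s$, are continuous and bounded by one in absolute value. Let $\tilde{\mathcal H}_s$ consist of those that vanish on the boundary. With $[d]=\{1,\dots,d\}$, the class of interest is
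$$
\mathcal V_{d,s}=\{f:\ f(x)=g(x_S)\text{ for some }S\subseteq[d],\ 1\le|S|\le s,\ g\in\tilde{\mathcal H}_{|S|}\}.
$$
In [8] the boundary condition is written for $f$ itself, which leaves only the zero function when $d>s$. We therefore impose it on $g$. The choice is harmless: our lower bound holds with the boundary condition, and our upper bounds hold without it.

### 1.1. Information based complexity

An algorithm queries exact values of $f$ at $n$ points. Each point, and the output, may depend measurably on a random seed and on earlier answers. Write $n^{\rm ran}_\varepsilon(\mathcal V_{d,s},\mathrm{OPT};\delta)$ for the least $n$ such that some algorithm, for every $f\in\mathcal V_{d,s}$, returns $\min f$ within $\varepsilon$ with probability at least $1-\delta$. Define $n^{\rm ran}_\varepsilon(\mathcal V_{d,s},\mathrm{APP};\delta)$ likewise for approximation in the uniform norm, which is denoted by $\|\cdot\|$.

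Throughout, $s$ and $\delta\in(0,1)$ are fixed, $d\ge s$, and $\varepsilon$ is small enough in terms of $s$ and $\delta$. Implied constants depend only on $s$ and $\delta$.

### 1.2. Summary of results

The starting point is the following pair of bounds.

**Theorem 1** ([8, Section 4.3]). *For fixed $s$ and $\delta$,*
$$
n^{\rm ran}_\varepsilon(\mathcal V_{d,s},\mathrm{OPT};\delta)=O\big(\varepsilon^{-1/2}|\log\varepsilon|^{3(s-1)/2}\big),
$$
*and the same bound holds for approximation with an additional term $O(\log d)$.*

Hiding a single bump gives the lower bound $\Omega(\varepsilon^{-1/2})$, and we know of no better one in the literature for randomized optimization. Our main result is

**Theorem 2.** *For fixed $s\ge3$ and $\delta\in(0,1)$,*
$$
n^{\rm ran}_\varepsilon(\mathcal V_{d,s},\mathrm{OPT};\delta)=\Omega\left(\frac{\varepsilon^{-1/2}|\log\varepsilon|^{s-3/4}}{(\log|\log\varepsilon|)^{s+1}}\right).
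$$
*The same bound holds for approximation.*

The exponent $s-3/4$ is attained.

**Theorem 3.** *For fixed $s\ge2$ and $\delta\in(0,1)$,*
$$
n^{\rm ran}_\varepsilon(\mathcal V_{d,s},\mathrm{OPT};\delta)=O\big(\varepsilon^{-1/2}|\log\varepsilon|^{s-3/4}\big),
$$
$$
n^{\rm ran}_\varepsilon(\mathcal V_{d,s},\mathrm{APP};\delta)=O\big(\varepsilon^{-1/2}|\log\varepsilon|^{s-3/4}+\log d\big).
$$

Thus the optimization bound in Theorem 1 can be improved by the factor $|\log\varepsilon|^{(2s-3)/4}$, and for $s\ge3$ by no higher power of the logarithm.

The closest earlier result is due to Byrenheid, Kunsch and Nguyen [6]. They study randomized uniform approximation from arbitrary linear functionals, for periodic functions with mixed derivative in $L_p$. For $2\le p<\infty$ and smoothness two, their bounds place the exponent between $s-1$ and $s-3/4$. Our algorithm borrows their two-stage design and carries it out with function values. Theorem 2 shows that, for function values and $s\ge3$, the larger exponent is necessary even when $p=\infty$ and only the minimum is wanted.

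Sparse grids were applied to optimization by Novak and Ritter [12]. Deterministic optimization over a convex symmetric class is essentially equivalent to uniform approximation [11]. Sharp results in the uniform norm have recently been obtained for entropy numbers of mixed smoothness classes [3] and for deterministic recovery in mixed Hölder–Zygmund classes [16]. Such results do not automatically transfer to our problem, since randomization can help greatly for optimization over convex symmetric classes [10].

Section 2 gives the optimization algorithm and Section 3 the lower bound. Approximation is treated in Section 4, and Section 5 records what remains open.

## 2. Algorithms for optimization

We begin with notation used in both bounds. A *shape* is a vector $k\in\mathbb N_0^s$, and its *level* is $|k|=\sum_jk_j$. A *$k$-box* is a product of half-open dyadic intervals of lengths $2^{-k_j}$. Write $x\sim_ky$ if $x$ and $y$ lie in the same $k$-box. Inequalities and minima of shapes are taken coordinatewise.

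Let $Gu$ be the solution of $(Gu)''=u$ that vanishes at $0$ and $1$, and put $J=G^{\otimes s}$. Then $\|D^{(l)}Jh\|\le\|h\|$ for $l\in\{0,1,2\}^s$, and
$$
\tilde{\mathcal H}_s=\{Jh:\ h\text{ continuous},\ \|h\|\le1\}.
$$

Let $P_t$ be the orthogonal projection of $L_2[0,1]$ onto the functions that are affine on each dyadic interval of length $2^{-t}$. These projections are uniformly bounded in the uniform norm. For $t\ge1$, the range of $P_{t+1}-P_t$ has an orthogonal basis with two functions on each such interval [2]. They are orthogonal to affine functions, so $G$ preserves their supporting intervals. For $t=0$ we use an orthogonal basis of the range of $P_1$.

Tensor products give an orthogonal basis $\{\psi_\beta\}$ of $L_2([0,1]^s)$. Each index $\beta$ has a shape $k(\beta)$ and a $k(\beta)$-box $R_\beta$, with at most $4^s$ indices per box. Both $\psi_\beta$ and $J\psi_\beta$ vanish outside $R_\beta$. We normalize so that $\int\psi_\beta^2=|R_\beta|$, and scaling then gives
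$$
\|\psi_\beta\|\lesssim1,\qquad\|J\psi_\beta\|\lesssim|R_\beta|^2,\qquad\|\nabla J\psi_\beta\|\lesssim|R_\beta|.
$$
Put $c_\beta(h)=|R_\beta|^{-1}\int h\psi_\beta$ and $\Pi_kh=\sum_{k(\beta)=k}c_\beta(h)\psi_\beta$. Then $|c_\beta(h)|\le\|h\|$, and for $t\ge1$,
$$
\sum_{|k|>t}\|J\Pi_kh\|\lesssim4^{-t}t^{s-1}\|h\|.\tag{1}
$$

### 2.1. Known support

Let $s\ge2$ and $g=Jh\in\tilde{\mathcal H}_s$. We compute the low levels of $g$ directly and estimate the higher ones by sampling $h$. For a large integer $m$, take $N=2^mm^{s-1}$ independent uniform points $Y_i$ and set
$$
\tilde g(x)=\sum_{|k|\le m}J\Pi_kh(x)+\frac1N\sum_{i=1}^NK(x,Y_i)h(Y_i),
$$
where
$$
K(x,y)=\sum_{m<|k(\beta)|\le2m}|R_\beta|^{-1}J\psi_\beta(x)\psi_\beta(y).
$$
By (1), the bias is $O(16^{-m}m^{s-1})$.

Fix $x$ and let $Y$ be uniform. Add up, over all coordinates, the numbers of leading binary digits shared by $x$ and $Y$. Let $w\ge0$ be the excess of this total over $m$. For $t\ge1$,
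$$
\mathbb P(w=t)\le(m+t+1)^{s-1}2^{-m-t}.
$$
Each level in $(m,2m]$ has at most $\min(2m+1,w)^{s-1}$ shapes with $x\sim_kY$. Hence $X=4^mK(x,Y)h(Y)/N$ satisfies
$$
|X|\lesssim(\min(m,w)/m)^{s-1}\le w/m,
$$
and so
$$
\mathbb E\big[X^2e^{\sqrt m|X|}\big]\lesssim\sum_{t\ge1}(m+t+1)^{s-1}2^{-m-t}(t/m)^{2s-2}e^{Ct/\sqrt m}\lesssim\frac1N.
$$
The inequality $e^u\le1+u+u^2e^{|u|}$ gives $\mathbb Ee^{\pm\sqrt m(X-\mathbb EX)}\le e^{C'm/N}$. For every $b>0$, therefore,
$$
\mathbb P\big\{|\tilde g(x)-\mathbb E\tilde g(x)|>b\,4^{-m}\sqrt m\big\}\le2e^{(C'-b)m}.
$$
The kernel is Lipschitz in $x$ with constant $O(m^s)$. A union bound over a grid of mesh $8^{-m}$ shows that, with probability at least $1-e^{-m}$,
$$
\|\tilde g-g\|\lesssim4^{-m}\sqrt m.\tag{2}
$$

We next implement this with $O(N)$ values of $g$. Integration by parts expresses each $c_\beta(h)$ through $O(1)$ values of the derivatives $D^{(l)}g$, $l\in\{0,1\}^s$. These derivatives are Lipschitz, so difference quotients with step $\tau$ give them within $O(\tau)$.

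In the random sum, replace $h$ by the mixed second difference quotient $h_\tau$ of $g$, set to zero within distance $\tau$ of the boundary. Elsewhere $h_\tau$ is a local average of $h$. Thus $\|h_\tau\|\le1$, and the deviation bound is unchanged. By continuity of translation in $L_1$, each of the finitely many integrals $\int\psi_\beta(h_\tau-h)$ tends to zero with $\tau$, uniformly in $h$. So (2) persists for a small $\tau$ depending only on $m$ and $s$.

To remove the boundary condition, write a univariate function $u$ as its affine interpolant at $0,1$ plus $Gu''$, and do this in every coordinate. A function $g\in\mathcal W_s$ becomes a sum of $3^s$ terms. Each is a known polynomial bounded by one, times either a value of $g$ or a member of some $\tilde{\mathcal H}_{s'}$ with $s'\le s$. A value of that member is computed from at most $3^s$ values of $g$. We use (2) when $s'\ge2$, and piecewise linear interpolation with mesh $2^{-m}$ when $s'=1$. Choosing $4^{-m}\sqrt m$ to be a small multiple of $\varepsilon$ proves

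**Proposition 1.** *For $s\ge2$, there is a nonadaptive randomized algorithm that approximates each $g\in\mathcal W_s$ within $\varepsilon$, with probability at least $1-\delta$, from $O(\varepsilon^{-1/2}|\log\varepsilon|^{s-3/4})$ values.*

### 2.2. Unknown support

Here we use the hashing scheme of [8]. For $\chi:[d]\to[s]$, put $f_\chi(z)=f(z_{\chi(1)},\dots,z_{\chi(d)})$. If $f(x)=g(x_S)$ with $g\in\mathcal W_{|S|}$ and $|S|\le s$, the chain rule gives $4^{-s}f_\chi\in\mathcal W_s$. Moreover $\min f_\chi\ge\min f$, with equality when $\chi$ is injective on $S$. A uniformly random $\chi$ is injective on $S$ with probability at least $s!/s^s$.

> **Algorithm 1** (Optimization under mixed smoothness)
>
> 1. Draw $T=\lceil\log(\delta/2)/\log(1-s!/s^s)\rceil$ independent uniform maps $\chi$.
> 2. For each one, use Proposition 1 to approximate $f_\chi$ by $\tilde f_\chi$, with accuracy $\varepsilon$ and failure probability $\delta/(2T)$.
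> 3. Return $\min_\chi\min_z\tilde f_\chi(z)$.

With probability at least $1-\delta$, some map is injective on $S$ and all the approximations succeed. This proves the first bound in Theorem 3.

## 3. Lower bound for optimization

Let $s\ge3$. It suffices to prove the bound for $\tilde{\mathcal H}_s$. We use the following theorem from communication complexity; see [4] for its use in other query lower bounds.

**Theorem 4** ([9,14]). *Suppose Alice and Bob each hold a binary string of length $n'$ and share random coins. Deciding whether the strings have a common $1$, with error at most $1/3$ on every input, requires $\Omega(n')$ bits of communication in the worst case.*

Each player will store about $m$ bits in the position of each of about $2^mm^{s-2}$ peaks, all of height
$$
H=4^{-m}\sqrt m.
$$
A third, public function will reward pairs of peaks whose stored strings intersect. Three things must be checked: exact real answers can be communicated cheaply, parts of different peaks do not add up to a false peak, and the mixed derivative can be kept bounded. Below, $m$ is large and $o(1)$ refers to $m\to\infty$.

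### 3.1. From point queries to bits

Gaussian noise limits the information in a linear measurement, as in [13]. Combined with dithered quantization [1], it allows an exact simulation of point queries.

**Lemma 1.** *Let $f_0$ and a finite family $(g_\beta)$ be public functions, with at most $D$ of the $g_\beta$ nonzero at any point. Alice and Bob hold vectors $u$ and $v$ with entries bounded by $\Lambda$. For any algorithm with $n$ queries, they can sample its output on*
$$
f_0+\sum_\beta(u_\beta+v_\beta+\sqrt2\,\zeta_\beta)g_\beta,
$$
*where the $\zeta_\beta$ are independent standard normal variables, using $O(n\log(2+D\Lambda))$ bits in expectation.*

**Proof.** Suppose first that one player knows a real number $\alpha$. Using shared coins, draw $V$ uniformly from $[0,1)$, and let $\Delta$ be twice the length of an independent standard normal vector in $\mathbb R^3$. The player sends the integer $j=\lfloor\alpha/\Delta+V\rfloor$.

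Given $\Delta$, the number $\Delta(j-V+1/2)$ is uniform on the interval of length $\Delta$ centered at $\alpha$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$, so this number has law $N(\alpha,1)$. Since $\mathbb E\Delta^{-1}<\infty$, a prefix code for $j$ has expected length $O(\log(2+|\alpha|))$.

Now run the algorithm with a shared seed. Apply Gram–Schmidt to the vectors $(g_\beta(z))_\beta$ of the successive queries $z$, skipping those in the span of earlier ones. This gives orthonormal vectors $p_1,p_2,\dots$, and the answers are determined by
$$
y_t=\langle p_t,u+v+\sqrt2\zeta\rangle.
$$
Given $y_1,\dots,y_{t-1}$, the vector $p_t$ is known. By induction, the component of $\zeta$ orthogonal to $p_1,\dots,p_{t-1}$ is still standard normal on that subspace. So $y_t$ has conditional law $N(\langle p_t,u\rangle+\langle p_t,v\rangle,2)$, and the players can sample it with one message each.

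All the $p_t$ are supported on a common set of at most $nD$ coordinates. Hence $\sum_t\langle p_t,u\rangle^2\le nD\Lambda^2$, and likewise for $v$. Concavity of the logarithm completes the proof. □

### 3.2. Random peaks

Fix $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$, to be specified in terms of $s$ and $\delta$. Put $\Phi_k(x)=\prod_j\phi(\{2^{k_j}x_j\})$, where braces denote the fractional part.

Let $W$ be an integer with $m/(4s)\le W\le m/(2s)$. Let $\kappa$ be a shape of level $m+W$ with all $\kappa_j\ge W$, and write
$$
\Sigma=\{k\le\kappa:|k|=m\},\qquad\Gamma=|\Sigma|=\binom{W+s-1}{s-1}\asymp m^{s-1}.
$$
Each level from $m$ to $m+W$ contains at most $\Gamma$ shapes $k\le\kappa$. For a large constant $C_0$, chosen after $\phi$, set
$$
L=\lceil C_0\log m\rceil,\qquad\lambda=\lfloor m^{s-2}/L^s\rfloor,\qquad M=\lambda2^m.
$$

Take uniform points $X_1,\dots,X_M$ and uniform signs $\xi_1,\dots,\xi_M$, all independent. The *depth* of $x$ in peak $i$ is
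$$
w_i(x)=\max\{|k|:k\le\kappa,\ x\sim_kX_i\}-m\le W.
$$
It is constant on $\kappa$-boxes. Let $\nu_i(x)$ count the $k\in\Sigma$ with $x\sim_kX_i$. This count is zero if $w_i(x)<0$, and at most $\binom{w_i(x)+s-1}{s-1}$ otherwise.

Discard the index $i$ if either of the following holds:

- (a) for some $k\in\Sigma$, the $k$-box of $X_i$ contains more than $2\lambda$ of the points;
- (b) for some $x$, we have $w_i(x)>L$ and $\sum_{j=1}^M(w_j(x)-L)_+>W$.

Let $I$ be the set of retained indices. It does not depend on the signs. Define the smooth function
$$
Z(x)=\frac1\Gamma\sum_{i\in I}\xi_i\sum_{k\in\Sigma:\ x\sim_kX_i}\Phi_k(x).
$$
Sums over dyadic boxes of equal volume are familiar from the small ball problem [15]. We need the additional fact that $Z$ comes close to $1$ only near a retained point.

**Lemma 2.** *Each index is retained with probability $1-o(1)$. With probability $1-o(1)$, the following hold uniformly in $x$:*
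$$
Z(x)\le\max_{i\in I}\frac{w_i(x)_+}W+o(1),\tag{3}
$$
$$
Z(x)=\frac{\xi_i}\Gamma\sum_{k\in\Sigma}\Phi_k(x)+o(1)\quad\text{if }i\in I\text{ and }w_i(x)=W.\tag{4}
$$

**Proof.** By the Chernoff bound, (a) has probability at most $\Gamma e^{-\lambda/3}=o(1)$.

For (b), condition on $X_i$. For fixed $x$, $j\ne i$ and $t\ge0$, we have $\mathbb P(w_j(x)=t)\le\Gamma2^{-m-t}$. When $C_0$ is large, it follows that
$$
\mathbb E\,2^{\sum_{j\ne i}(w_j(x)-L)_+}\le(1+W\Gamma2^{-m-L})^M\le2.
$$
For $w>L$, at most $\Gamma2^{W-w}$ of the $\kappa$-boxes have $w_i=w$. By Markov's inequality, each of them witnesses (b) with probability at most $2\cdot2^{-(W-w+L)}$. Summing over $w$ bounds the probability of (b) by $2W\Gamma2^{-L}=o(1)$.

Now fix all the points. By (a), $\sum_{i\in I}\nu_i(x)\le2\lambda\Gamma$, so
$$
\frac1{\Gamma^2}\sum_{i\in I:\ w_i(x)\le2L}\nu_i(x)^2\le\frac{2\lambda(3L)^{s-1}}\Gamma\lesssim\frac1{mL},\tag{5}
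$$
with a constant independent of $C_0$. By Hoeffding's inequality, these indices contribute more than $L^{-1/4}$ in absolute value to $Z(x)$ with probability at most $2e^{-cm\sqrt L}$. On each $\kappa$-box their contribution is Lipschitz with constant $O(\lambda2^m)$. A union bound over a grid of mesh $8^{-m}$ shows that, with probability $1-o(1)$, it is uniformly $o(1)$.

If $i\in I$ and $w_i(x)=W$, the failure of (b) forces $w_j(x)\le2L$ for all $j\ne i$. This proves (4).

For (3), consider the retained indices with $w_j(x)>2L$, and put $u_j=w_j(x)-L>L$. The failure of (b) gives $\sum_ju_j\le W$. Because $s\ge3$,
$$
\frac{\nu_j(x)}\Gamma\le\prod_{t=1}^{s-1}\frac{w_j(x)+t}{W+t}\le\frac{(u_j+L+2)^2}{W^2}\le\frac{u_j^2+8Lu_j}{W^2}.
$$
Their total contribution is therefore at most $(\max_ju_j+8L)/W$. □

### 3.3. Bounding the mixed derivative

The mixed derivative of $HZ$ is of order $\sqrt m$ at some points. Truncating it creates low-level components, which $J$ damps too little, so these must be removed as well. Let
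$$
\mathcal B=\{\beta:\ |k(\beta)|\ge m,\ \max_jk_j(\beta)\le2m\}.
$$

**Lemma 3.** *The points and signs determine a function $h^*\in\operatorname{span}\{\psi_\beta:\beta\in\mathcal B\}$ whose coefficients are always bounded by $m^{3s}$. For a constant $C_1$, with probability $1-o(1)$,*
$$
\|h^*\|\le C_1,\qquad\|Jh^*-HZ\|=o(H).
$$

**Proof.** Let $h=D^{(2,\dots,2)}(HZ)$, so that $Jh=HZ$. Each pair $(i,k)$ contributes $O(\sqrt m/\Gamma)$ on the $k$-box of $X_i$. Hence $\|h\|=O(\lambda\sqrt m)$, and in particular $\|h\|\le m^s$.

If $|k(\beta)|<m$ and $k\in\Sigma$, then $k_j(\beta)<k_j$ for some $j$. On a $k$-box the function $\psi_\beta$ is then affine in $x_j$, whereas $\phi''$ is orthogonal to affine functions. Therefore
$$
c_\beta(h)=0\quad\text{whenever }|k(\beta)|<m.\tag{6}
$$

Put $m'=m+\lceil s\log_2m\rceil$, so that $m'\le m+L$ for large $C_0$. We claim that, with probability $1-o(1)$, every box $R$ of level $m'$ satisfies
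$$
|\{y\in R:|h(y)|>2\}|\le m^{-2s}|R|.\tag{7}
$$

Fix the points, and let $R$ have shape $\rho$. Call $k\in\Sigma$ *near* if $\sum_j(k_j-\rho_j)_+\le L$, and *far* otherwise. There are $O(L^{s-1})$ near shapes, and together they contribute $O(L^{s-1}\lambda\sqrt m/\Gamma)=o(1)$ to $h$.

Let $h_{\rm far}$ be the remainder. The value $h_{\rm far}(y)$ depends only on the signs indexed by
$$
I(y)=\{i\in I:\ y\sim_kX_i\text{ for some far }k\},
$$
a set of size at most $2\lambda\Gamma$. A box of far shape covers at most a fraction $2^{-L}$ of $R$. So for $y$ uniform in $R$, a given index belongs to $I(y)$ with probability at most $\Gamma2^{-L}$.

Let $E$ be the set of $y\in R$ with $w_i(y)>2L$ for some $i\in I$. Each such $y$ satisfies $y\sim_kX_i$ for some $k\le\kappa$ of level $m+2L$. Fix this shape, and let $R^*\supseteq R$ be the box of shape $\min(k,\rho)$. The $k$-box of $X_i$ meets $R$ only if $X_i\in R^*$, and then it covers a fraction $2^{-m-2L}/|R^*|$ of $R$.

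The box $R^*$ is either a union of boxes with a shape in $\Sigma$ or is contained in one. It therefore holds at most $2\lambda\max(1,2^m|R^*|)\le2\lambda2^{m'}|R^*|$ retained points. Summing over $k$ gives $|E|\le2\lambda\Gamma2^{-L}|R|$. For $y\in R\setminus E$, (5) and Hoeffding's inequality give
$$
\mathbb P\{|h_{\rm far}(y)|>1\}\le2e^{-cL},
$$
with $c>0$ independent of $C_0$.

Draw $y_1,\dots,y_m$ independently and uniformly from $R$, exposing the signs in $I(y_t)$ at step $t$. If $I(y_t)$ avoids the earlier sets, its signs are fresh. So, given the past, the probability that $|h_{\rm far}(y_t)|>1$ is at most
$$
2\lambda\Gamma2^{-L}+2m\lambda\Gamma^22^{-L}+2e^{-cL}\le m^{-2s-1}
$$
for large $C_0$. If $\omega$ is the fraction of $R$ on which $|h_{\rm far}|>1$, this shows that $\mathbb E\omega^m\le m^{-(2s+1)m}$. Hence $\mathbb P(\omega>m^{-2s})\le m^{-m}$. There are only $2^{O(m)}$ boxes $R$, and the claim follows.

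Let $h_0$ be the truncation of $h$ to $[-2,2]$, and define
$$
\tilde h=h_0+\sum_{|k|\le m'}\Pi_k(h-h_0),\qquad h^*=P_{2m+1}^{\otimes s}\tilde h.
$$
Up to level $m'$, the functions $\tilde h$ and $h$ have the same coefficients. By (6), $h^*$ lies in the required span. We always have $\|\tilde h\|\lesssim m^{2s}$, which bounds the coefficients.

When (7) holds, the average of $|h-h_0|$ over any box of level at most $m'$ is at most $m^{-s}$. Each of the $O(m^s)$ projections in $\tilde h$ is then $O(m^{-s})$. Thus $\|\tilde h\|\lesssim1$ and $\|h^*\|\lesssim1$. Finally, (1) gives
$$
\|Jh-Jh^*\|\lesssim4^{-m'}m^{2s-1}+16^{-m}m^{s-1}=o(H).\qquad\square
$$

### 3.4. Proof of Theorem 2 for optimization

Set
$$
q=\lceil8/(1-\delta)\rceil,\qquad\gamma=\frac1{128q},\qquad r_\theta=1-8\gamma\theta\quad(\theta\in[q]).
$$
Thus $15/16\le r_\theta<1$. Choose $\phi$ with $\int\phi\ge1-\gamma/(30s)$, and take $W$ divisible by $8q$. With $e_1,e_2$ the first two unit vectors, put
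$$
\kappa^0=\Big(W,\dots,W,\ m+\frac W2-(s-1)W\Big),\qquad\kappa^A=\kappa^0+\frac W2e_1,\qquad\kappa^B=\kappa^0+\frac W2e_2.
$$
Both $\kappa^A$ and $\kappa^B$ meet the requirements of Section 3.2.

*The public function.* Read binary digits $W+1,\dots,5W/4$ of $x_1$ as a word of $W/8$ letters from $\{0,1,2,3\}$, called the *first word* of $x$. The same digits of $x_2$ form the *second word*. Divide the letter positions into $q$ groups of size $\ell=W/(8q)$.

Let $r(x)=r_\theta$ if $\theta$ is the first group containing a position where the two words agree. Let $r(x)=0$ if they agree nowhere. Then $r$ is constant on boxes of shape $k^0=(5W/4,5W/4,0,\dots,0)$. So $Z_0=r\Phi_{k^0}$ is smooth and vanishes on the boundary. Since $|k^0|<m/2$, we have $\|D^{(2,\dots,2)}(HZ_0)\|\le1$.

*The players' functions.* Alice and Bob hold $a,b\in\{0,1\}^{M\times\ell}$. They choose a shared uniform $\theta\in[q]$, place their inputs in the positions of group $\theta$, and fill the other groups with zeros. They also share independent uniform points $U_i$, signs $\xi_i$, and permutations $\pi_{it}$ of the four letters.

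Alice obtains $X_i$ from $U_i$ by overwriting its first word. Letter $t$ becomes $\pi_{it}(0)$ if $a_{it}=1$, and $\pi_{it}(1)$ otherwise. Bob obtains $Y_i$ by overwriting the second word of $U_i$, using $\pi_{it}(0)$ if $b_{it}=1$, and $\pi_{it}(2)$ otherwise. The two new letters agree exactly when $a_{it}=b_{it}=1$.

Each player's points are independent and uniform, and $X_i\sim_{\kappa^0}Y_i$. Sections 3.2 and 3.3, with shapes $\kappa^A$ and $\kappa^B$, give them $Z_A,h_A^*$ and $Z_B,h_B^*$.

*The test function.* To make the mixed derivative continuous we use a smoothing operator $\mathcal T$. It extends a function oddly and $2$-periodically in each variable, then convolves it with a smooth even product probability density supported in $[-8^{-m},8^{-m}]^s$. This is a contraction in the uniform norm. It commutes with $J$, since both are diagonal in the sine basis. Also $\|\mathcal TJh-Jh\|\le s8^{-m}\|h\|$.

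With $C_2=2C_1+2$ and independent standard normal $\zeta_\beta$, define
$$
F=HZ_0+J\mathcal T\Big(h_A^*+h_B^*+\sqrt2\,m^{-s-1}\sum_{\beta\in\mathcal B}\zeta_\beta\psi_\beta\Big),\qquad f=-F/C_2.
$$
With probability $1-o(1)$, all $|\zeta_\beta|$ are $O(\sqrt m)$. The Gaussian term in parentheses then has norm $O(m^{-1/2})$. Its image under $J$ has norm $O(4^{-m}m^{-3/2})$, because $\mathcal B$ contains no level below $m$. Together with Lemma 3, this gives, with probability $1-o(1)$,
$$
f\in\tilde{\mathcal H}_s,\qquad\|F/H-(Z_0+Z_A+Z_B)\|=o(1).\tag{8}
$$

*The protocol.* Suppose an algorithm with $n$ queries has accuracy $\varepsilon\le\gamma H/C_2$ and failure probability at most $\delta$ on $\tilde{\mathcal H}_s$. The function $J\mathcal T\psi_\beta=\mathcal TJ\psi_\beta$ is supported in the $8^{-m}$-neighborhood of $R_\beta$, whose sides are at least $4^{-m}$. Hence only $O(m^s)$ of these functions are nonzero at any point.

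By Lemma 1 with $\Lambda=m^{4s+1}$, the players can sample the algorithm's output $\mu$ on $f$ using $O(n\log m)$ bits in expectation. They accept if
$$
|-C_2\mu/H-(2+r_\theta)|\le3\gamma.\tag{9}
$$

*Disjoint inputs.* The pairs of overwritten letters are independent uniform pairs of distinct letters, whatever $\theta$ is. So $f$, and therefore $\mu$, is independent of $\theta$. The $q$ intervals described by (9) are disjoint, so the players accept with probability at most $1/q\le(1-\delta)/8$.

*Intersecting inputs.* Suppose $a_{it}=b_{it}=1$, and let $x$ be $U_i$ with both words overwritten. Then $r(x)=r_\theta$, and $x$ has depth $W$ in peak $i$ for both players. Each coordinate of $x$ is uniform, so $\mathbb E[1-\Phi_k(x)]\le\gamma/(30s)$ for every shape $k$.

By Markov's inequality, with probability at least $9/10$, the sum of $\Phi_{k^0}(x)$ and the two players' averages of $\Phi_k(x)$ in (4) is at least $3-\gamma$. Also $\xi_i=1$ with probability $1/2$. Lemma 2 now shows that, with probability at least $2/5-o(1)$,
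$$
\max(Z_0+Z_A+Z_B)\ge2+r_\theta-\gamma-o(1).\tag{10}
$$

Conversely, assume that (3) holds for both players and that the sum exceeds $2+r_\theta+\gamma$ at some point $y$. Since $Z_A,Z_B\le1+o(1)$ and $Z_0\le r\le1$, this forces
$$
r(y)>r_\theta,\qquad Z_A(y)\ge15/16,\qquad Z_B(y)\ge15/16.
$$
By (3), Alice has a retained index $j$ and Bob has a retained index $j'$ with $w_j^A(y)\ge7W/8$ and $w_{j'}^B(y)\ge7W/8$. As $X_{j'}\sim_{\kappa^0}Y_{j'}$, we also have $w_{j'}^A(y)\ge3W/8$. If $j\ne j'$, Alice would have discarded $j$ under rule (b), because $7W/8+3W/8-2L>W$. Hence $j=j'$.

The point $y$ therefore shares at least $3W/2-W/8>5W/4$ leading digits of its first coordinate with $X_j$, and equally many of its second coordinate with $Y_j$. Its two words are thus the overwritten words of index $j$, which can agree only in group $\theta$. So $r(y)\in\{0,r_\theta\}$, a contradiction.

Combining this with (8) and (10), with probability at least $1/3$ we have both $f\in\tilde{\mathcal H}_s$ and $|\max F/H-(2+r_\theta)|\le2\gamma$. The players therefore accept with probability at least $(1-\delta)/3$.

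*Conclusion.* Stop and reject once the communication exceeds a large constant times $n\log m$. By Markov's inequality, intersecting inputs are still accepted with probability at least $(1-\delta)/4$. Disjoint inputs are accepted with probability at most $(1-\delta)/8$. A constant number of repetitions decides disjointness, and Theorem 4 gives
$$
n\log m\gtrsim M\ell\asymp\frac{2^mm^{s-1}}{(\log m)^s}.
$$
Take the largest $m$ with $\varepsilon\le\gamma4^{-m}\sqrt m/C_2$. Then $m\asymp|\log\varepsilon|$ and $2^m\asymp\varepsilon^{-1/2}|\log\varepsilon|^{1/4}$, which is the stated bound. □

## 4. Bounds for approximation

The minimum of a uniform $\varepsilon$-approximation is within $\varepsilon$ of $\min f$. This gives the remaining assertion of Theorem 2.

For the upper bound we add binary splitting, as in [7,8]. Run Algorithm 1 with accuracy $\varepsilon'=\varepsilon/(4s+1)$ and failure probability $\delta/2$. Suppose that all its approximations succeed and that some $\chi$ is injective on $S$.

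For each $\chi$ and each $i\in[s]$, check whether $\tilde f_\chi$ changes by more than $2\varepsilon'$ between two points that differ only in coordinate $i$. If it does, $f$ takes different values at the corresponding points of $[0,1]^d$. Repeatedly halving the set of coordinates in which they differ finds a member of $S\cap\chi^{-1}(i)$ with $O(\log d)$ queries. Let $A\subseteq S$ collect the variables found.

Applied to the injective map, this test shows that changing one variable in $S\setminus A$ changes $f$ by at most $4\varepsilon'$. Setting all variables outside $A$ to zero therefore changes $f$ by at most $4s\varepsilon'$. Proposition 1 approximates the resulting function within $\varepsilon'$, with failure probability $\delta/2$. This completes the proof of Theorem 3.

## 5. Concluding remarks

For $s\ge3$ relevant variables, randomized optimization under bounded mixed second derivatives has complexity $\varepsilon^{-1/2}|\log\varepsilon|^{s-3/4+o(1)}$, whatever the ambient dimension. Algorithm 1 is nonadaptive, so adaptivity can save at most a power of $\log|\log\varepsilon|$. The lower bound also applies to finding an $\varepsilon$-minimizer, since one more query gives its value.

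The upper bound uses difference quotients with very small steps and so depends on the oracle being exact. We have not removed the factor $(\log|\log\varepsilon|)^{s+1}$ from the lower bound. Nor does that bound cover $s=2$. There the height of a partial peak is linear in its depth, so pieces of different peaks can add up to a full one and the proof of (3) fails. Whether $5/4$ is the right exponent for optimization in two variables remains open.
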